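# A Matching Law for the Learning Curve in Kernel Ridgeless Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies kernel ridge regression on the $d$-dimensional torus under fast eigen-decay and weak or no ridge, a regime that existing theory describes only as catastrophic. Let $W$ be the bottleneck cost of matching the $n$ inputs to the uniform distribution, in units of their mean spacing. We prove three results: 1) the logarithm of the ridgeless variance of the periodic Gaussian kernel equals $W$ up to polylogarithmic factors, and the same law governs the smallest singular value of square multivariate Fourier matrices; 2) for uniform inputs in every dimension $d\ge2$ this variance is at most quasi-polynomial, whereas it is $\exp(n^{1/2+o(1)})$ for $d=1$ and $\exp(n^{1/d+o(1)})$ for every non-uniform bounded density; 3) for uniform inputs and $d\ge2$, the bias obeys the Gaussian-design rate up to a quasi-polynomial factor, for every ridge and every source coefficient.

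## 1 Introduction

Cheng, Lucchi, Kratsios and Belius [1] classify the **learning curve** of kernel ridge regression (KRR) by eigen-decay, ridge and dependence between features. They ask when the Gaussian Equivalence Property (GEP) holds, that is, when the eigenfunctions may be replaced by independent Gaussian features.

Their Master inequalities need the $k$ leading eigenfunctions to be well conditioned on the sample. For dependent features, concentration provides this only when $k\log k\lesssim n$. We treat $k=n$.

**Fast eigen-decay.** For exponential eigen-decay and weak ridge, the table of [1] gives no rate for the variance. Gaussian design predicts polynomial growth at the interpolation threshold. For Fourier features on the circle, the growth is at least $\exp(c\sqrt n)$ [2].

*Q1: Which quantity sets the rate of catastrophic overfitting?*

**Dimension and input distribution.** The result on the circle rests on the product formula for the Vandermonde determinant, which has no multivariate counterpart.

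*Q2: Does any form of the GEP survive without a ridge in higher dimensions?*

**Misspecified targets.** In the same regime, the bias bounds of [1] require a source coefficient $s>1$.

*Q3: Does noiseless interpolation learn targets outside the reproducing kernel Hilbert space (RKHS)?*

**Contributions.**

1. **Matching law.** An optimal transport cost determines the conditioning of the leading $n$ eigenfunctions, from above and from below (Theorem 1).
2. **Variance.** The same cost determines the ridgeless variance of Gaussian-type kernels (Theorem 2 and Table 1).
3. **Bias.** We obtain a Master inequality for every ridge and every source coefficient (Theorem 2 and Corollary 3).

## 2 Setting

### 2.1 Notations

The inputs $x_1,\dots,x_n$ lie on $\mathbb R^d/\mathbb Z^d$. The labels are $y_i=f^*(x_i)+\epsilon_i$, with independent centered noise of variance $\sigma^2$. The kernel is
$$K(x,x')=\sum_{k\in\mathbb Z^d}\varphi(|k|)\,e^{2\pi i k\cdot(x-x')},$$
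and $\mathcal H$ is its RKHS. The regressor $\hat f_y$ minimizes $\frac1n\sum_i|f(x_i)-y_i|^2+\lambda\|f\|_{\mathcal H}^2$. For $\lambda=0$ it is the minimum-norm interpolant. The bias $\mathcal B$ and variance $\mathcal V$ are defined as in [1], conditionally on the inputs and with a uniform test point.

Enumerate $\mathbb Z^d$ by non-decreasing Euclidean norm, and let $\lambda_1,\lambda_2,\dots$ be the corresponding values of $\varphi$. Let $\Lambda$ consist of the first $n$ frequencies, and let $m\asymp n^{1/d}$ be the largest norm in $\Lambda$. Put
$$Z=(e^{2\pi ik\cdot x_i})_{i\le n,\,k\in\Lambda},\qquad \kappa=\|Z^{-1}\|_{\rm op},\qquad r_n=\lambda_n^{-1}\sum_{j>n}\lambda_j .$$
For $f$ with Fourier coefficients $f_k$, the norm of the interpolation space $\mathcal H^s$ is $\|f\|_{(s)}^2=\sum_k|f_k|^2\varphi(|k|)^{-s}$.

**Definition (Matching cost).** Let $W_\infty$ be the least $w$ such that $\frac1n\sum_i\delta_{x_i}$ can be transported to the uniform distribution with no mass moving farther than $w$ in the sup-norm. Set
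$$W=1+m\,W_\infty .$$

### 2.2 Assumptions and settings

**Assumption (BD) (Bounded densities).** The inputs are independent and have densities bounded by $n^\alpha$, for a fixed $\alpha\ge0$.

The inputs need not be identically distributed. Any deterministic design qualifies after a polynomially small random perturbation.

**Assumption (RS) (Radial spectrum).** $\varphi$ is positive and non-increasing, $\varphi(0)\le1$, and $\sum_k\varphi(|k|)<\infty$.

**Assumption (SE) (Super-exponential decay).** (RS) holds and $\varphi(t)=\Theta(e^{-at^\beta})$ for some $a>0$ and $\beta>1$.

The periodic Gaussian kernel has $\beta=2$. For $d\ge2$, the choice $\beta=d$ gives exponential eigen-decay $\lambda_j=e^{-\Theta(j)}$.

## 3 Main result

### 3.1 Overview

In the statements, $C$ depends only on $d$, and $n$ is sufficiently large.

**Theorem 1 (Matching law).** Under (BD), with probability at least $1-1/n$, the matrix $Z$ is invertible and
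$$\frac{W}{\log^Cn}\le\log(n\kappa)\le W\log^Cn .$$

**Theorem 2 (Learning curve).** Assume (BD) and (RS), and put $M=(1+r_n)^2\exp(W\log^Cn)$. On the event of Theorem 1:

(a) For every $\lambda\ge0$, $\ \mathcal V\le\sigma^2M$.

(b) For fixed $\lambda\ge0$ and a fixed decomposition $f^*=f'+f''$, outside a further event of probability $1/n$,
$$\mathcal B\le M\Big(\|f''\|_2^2+(\lambda+\lambda_n)^2\|f'\|_{(2)}^2\Big).$$

(c) Under (SE) and for $\lambda=0$,
$$\frac{W}{\log^Cn}\le\log\big(n+\mathcal V/\sigma^2\big)\le W\log^Cn .$$

The size of $W$ is known for i.i.d. inputs.

- For uniform inputs, with probability tending to one, $W=O(\log^{3/4}n)$ if $d=2$ and $W=O(\log^{1/d}n)$ if $d\ge3$ [3, 4].
- For uniform inputs and $d=1$, $W\asymp\sqrt n$ in probability. The upper bound is the Kolmogorov–Smirnov bound. The lower bound follows from the central limit theorem for $\frac1n\sum_je^{2\pi ix_j}$.
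- For a fixed non-uniform density, $W_\infty$ stays bounded away from zero by the law of large numbers.

| Inputs | $W$ | Ridgeless $\mathcal V/\sigma^2$ |
|---|---|---|
| uniform, $d\ge2$ | $O(\log n)$ | at most $\exp(\log^Cn)$ |
| uniform, $d=1$ | $\Theta(\sqrt n)$ | $\exp(n^{1/2+o(1)})$ |
| non-uniform bounded density | $\Theta(n^{1/d})$ | $\exp(n^{1/d+o(1)})$ |

*Table 1: Ridgeless variance under (SE), in probability.*

**Corollary 3 (Uniform inputs).** Let $d\ge2$, let the inputs be i.i.d. uniform, and assume (RS) with $r_n\le n^{O(1)}$. Let $s\ge0$, $\|f^*\|_{(s)}\le1$ and $\lambda=\lambda(n)\ge0$. With probability tending to one,
$$\mathcal V\le\sigma^2e^{\log^Cn},\qquad \mathcal B\le e^{\log^Cn}(\lambda+\lambda_n)^{\min\{s,2\}} .$$

### 3.2 Detailed discussion

**Geometry of the sample.** Under (SE), the parameters $a$ and $\beta$ do not appear in Table 1. A fixed, arbitrarily small departure from the uniform density moves the variance from the first row to the last.

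*Q1:* **Up to polylogarithmic factors in the exponent, the rate is set by the matching cost.**

**Gaussian equivalence.** A square Gaussian matrix has $\log(n\kappa)\asymp\log n$. By Theorem 1, Fourier features come within a quasi-polynomial factor of this exactly when $W$ is polylogarithmic.

*Q2:* **For i.i.d. inputs with a fixed bounded density, this form of the GEP holds if and only if the density is uniform and $d\ge2$.**

**Source condition.** Let $\varphi(t)=\Theta(e^{-at^\beta})$ with any $\beta>0$, and let $0<s\le2$. Corollary 3 gives $\mathcal B\le\lambda_n^{s-o(1)}$ at $\lambda=0$. For these kernels the bound is uniform over the unit ball of $\mathcal H^s$ (Appendix A). The supremum of $\mathcal B$ over that ball is at least $\lambda_{n+1}^s$ [1], so the exponent is exact.

*Q3:* **Yes. For these kernels and uniform inputs in $d\ge2$, the restriction $s>1$ is unnecessary.**

## 4 Proof sketch

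1. A random sample nearly maximizes $|\det Z|$ in a tiny complex neighbourhood. This is the only probabilistic step in Theorem 1.
2. It follows that the Lagrange functions satisfy $|f_i(x)|^2\le e^{u(x_i)-u(x)}$ for a single function $u$. We must bound its oscillation $L$.
3. The leverage density of a weighted Fourier space responds linearly to the logarithm of the weight. The error is controlled by one Toeplitz determinant, so the weight may be rough.
4. Applied in windows of every size, this shows that $u$ approximately solves $|\nabla|u\propto\sum_i\delta_{x_i}-n$. If $L\gg W$, its local averages are therefore almost constant.
5. An iteration over level sets excludes the remaining peaks and wells. This gives $L\lesssim L/\log n$, a contradiction.
6. Step 4 with constant $u$ bounds the discrepancy of the sample at every scale, which gives the lower bounds.

## 5 Related work

1. Barzilai and Shamir [5] and Cheng et al. [1] condition $k$ dependent features for $k\log k\lesssim n$. The same oversampling appears for trigonometric least squares [6] and noiseless KRR [7].
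2. Mallinar et al. [8] and Cheng et al. [9] relate fast eigen-decay to catastrophic overfitting for Gaussian or sub-Gaussian features.
3. The closest work is that of Tucci and Whiting [2]. They bound the largest singular value of random Fourier matrices in all dimensions. For the smallest they treat $d=1$, with an upper bound of the form $ne^{-c\sqrt n}$. Nordio et al. [10] study this conditioning numerically. Shah and Urschel [11] study exponential rates for univariate Fourier and Vandermonde matrices.
4. That good interpolation nodes equidistribute goes back to Landau [12]. See [13] for complex manifolds and [14] for transport estimates for Fekete points. Our lower bound belongs to this tradition. The upper bound is a quantitative converse, and it fails without a genericity condition such as (BD).
5. Several tools are borrowed. Lemma B.2 adapts Rump's comparison of cycle products with spectral radii [15]. Lemma C.1 combines the matrix Szegő inequality [16] with restriction to a hypersurface, as in the Horace method [17]. The level-set iteration is De Giorgi's. Matching by heat flow follows [18].

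## 6 Conclusion

For Gaussian-type kernels on the torus, the rate of catastrophic overfitting is an optimal matching cost. For uniform inputs in $d\ge2$ that cost is polylogarithmic.

**Future potential work.** Our exponent $C$ is of order $d^2$. We do not prove a polynomial bound on the variance, which is the natural conjecture for uniform inputs in $d\ge2$. The proof uses translations and does not cover spheres.

---

# Appendix

Appendix A reduces the KRR bounds to Theorem 1. Appendices B–D develop the tools. Appendices E and F prove the upper and lower bounds. Appendix G collects the classical facts (T1)–(T5).

**Conventions.** Write $\ell=\log n$. The symbol $\lesssim$ and unnamed multiplicative constants $C$ depend only on $d$ and $\alpha$.

We rescale the torus to $T=(\mathbb R/m\mathbb Z)^d$ and put $e_k(x)=e^{2\pi ik\cdot x/m}$. Integrals and volumes $|Q|$ refer to the uniform probability measure $dx$. Distances on $T$ are in the sup-norm. Thus $\mu_X=\sum_i\delta_{x_i}$ and $n\,dx$ can be coupled within distance $W$.

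- $\mathcal P(S)$ is the complex span of $\{e_k:k\in S\}$.
- A *ball* of radius $m'$ is a subset of $\mathbb Z^d$ lying between $\{|k|<m'\}$ and $\{|k|\le m'\}$. It contains every lattice point of its convex hull.
- $\mathbb D(x,r)\subset\mathbb C^d$ is the closed polydisc.
- $P_y$ is convolution with a product of Cauchy densities of scale $y$.
- $G_r$ and $|\nabla|$ are the Fourier multipliers $e^{-r^2|k|^2/m^2}$ and $|k|/m$.

Finally, put
$$\eta_0=\ell^{-8d-8},\qquad \Gamma=\ell^4/\eta_0^2,\qquad L_0=\ell^2\,\Gamma^{10d+4}.$$

## A Master inequalities

Let $Ef=(f(x_i))_i$ and $\tau=r_n\lambda_n$. Let $J:\mathbb C^n\to\mathcal P(\Lambda)$ be interpolation, so that $\|J\|=\kappa\ge n^{-1/2}$.

**Proposition A.1.** For every $\lambda\ge0$,
$$\|\hat f_y\|_2\le\big(\kappa+2\kappa^2\sqrt{nr_n}\big)|y|,\qquad \|f-\hat f_{Ef}\|_2\le8n\kappa^2(\lambda+\tau)\|f\|_{(2)} .$$

*Proof.* The part of $g\in\mathcal H$ with frequencies outside $\Lambda$ has sup-norm at most $\sqrt\tau\|g\|_{\mathcal H}$. Interpolating the other part gives
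$$\|g\|_2\le\kappa|Eg|+2\kappa\sqrt{n\tau}\,\|g\|_{\mathcal H}.\tag{1}$$
For $g=\hat f_y$ we have $|Eg|\le|y|$ and $\|g\|_{\mathcal H}\le\|Jy\|_{\mathcal H}\le\kappa|y|/\sqrt{\lambda_n}$. This proves the first claim.

For $g=f-\hat f_{Ef}$, the normal equations give $\|g\|_{\mathcal H}^2\le\langle f,g\rangle_{\mathcal H}$ and $|Eg|^2\le n\lambda\langle f,g\rangle_{\mathcal H}$. Since $\langle f,g\rangle_{\mathcal H}\le\|f\|_{(2)}\|g\|_2$, squaring (1) proves the second claim. ∎

*Proof of Theorem 2(a), (b) and Corollary 3.* The ratio $\mathcal V/\sigma^2$ is the sum of $\|\hat f_y\|_2^2$ over the $n$ coordinate vectors $y$. Theorem 1 then gives (a).

For (b), apply the second claim to $f'$ and the first to $y=Ef''$. By Markov's inequality, $|Ef''|^2\le n^{\alpha+2}\|f''\|_2^2$ with probability at least $1-1/n$.

For the corollary we may assume $s\le2$. Let $f'$ contain the frequencies with $\varphi(|k|)\ge\bar\lambda:=\lambda+\lambda_n$. Then $\|f'\|_{(2)}^2\le\bar\lambda^{s-2}$ and $\|f''\|_2^2\le\bar\lambda^s$.

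If $\varphi(t)=\Theta(e^{-at^\beta})$ and $s>0$, Cauchy–Schwarz gives $\|f''\|_\infty^2\le n^{O(1)}\bar\lambda^s$. Markov's inequality is then unnecessary, so the bound is uniform in $f^*$. ∎

## B A weight for the Lagrange functions

Put $\delta=n^{-2\alpha-9}$. Call $X=(x_i)_i$ *generic* if $\det Z(X)\ne0$ and
$$|\det Z(X')|\le2|\det Z(X)|\quad\text{whenever }x_i'\in\mathbb D(x_i,\delta)\text{ for all }i.$$
This is the event in Theorem 1.

**Lemma B.1.** Under (BD), $X$ is generic with probability at least $1-1/n$.

*Proof.* Let $F=\log|\det Z|$ and $F_0=n\ell-F\ge0$. The determinant is a trigonometric polynomial with coefficients $\pm1$. By (T1), $F$ has non-negative mean under the uniform law.

Replace the uniform law of one point by its actual law. By the second part of (T1), the mean of $F$ decreases by $O(n^\alpha m)$. Doing this for every point gives $\mathbb EF_0\le n^{\alpha+3}$.

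Let $y=n^{-\alpha-3}$. Let $P^{(i)}$ be $P_y$ acting on $x_i$, and let $\mathbf P=\prod_iP^{(i)}$. Then
$$Y:=\mathbf PF-F+2\pi ndy=\sum_i\Big(\prod_{j>i}P^{(j)}\Big)\big(P^{(i)}F-F+2\pi dy\big).$$
Each summand is non-negative by (T2), and its integral in $x_i$ equals $2\pi dy$. Hence $\mathbb EY\lesssim n^{\alpha+1}y=n^{-2}$.

The logarithmic derivative of the Cauchy density is at most $1/y$ in absolute value. Therefore $\mathbf PF_0(\operatorname{Re}X')\ge(1-nd\delta/y)\mathbf PF_0(X)$. By (T2),
$$\sup_{X'}F(X')-F(X)\le Y+\frac{nd\delta}{y}\big(F_0(X)+2\pi ndy\big).$$
The right side is non-negative and has mean $O(n^{-2})$. Apply Markov's inequality. ∎

Let $f_i\in\mathcal P(\Lambda)$ be the Lagrange functions, defined by $f_i(x_j)=\delta_{ij}$.

**Lemma B.2.** If $X$ is generic, there are real numbers $U_i$ such that $|f_i|\le3n^2e^{U_j-U_i}$ on $\mathbb D(x_j,\delta)$ for all $i,j$.

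*Proof.* Give the edge $i\to j$ the weight $a_{ij}=\max_{\mathbb D(x_j,\delta)}|f_i|>0$. Let $\mu$ be the largest geometric mean of the weights along a cycle, loops included. Let $U_j$ be the largest sum of $\log(a_{\cdot\cdot}/\mu)$ along a path ending at $j$. Then $a_{ij}\le\mu e^{U_j-U_i}$, with equality along a maximizing cycle $I$.

For $j\in I$, choose $z_j\in\mathbb D(x_j,\delta)$ attaining the weight of the edge of $I$ entering $j$. Every row of the matrix
$$A=\big(f_i(z_j)e^{U_i-U_j}\big)_{j,i\in I}$$
has an entry of modulus $\mu$. If $\xi$ has independent uniform phases, then $\mathbb P(|(A\xi)_j|<\mu/n)\le1/(2n)$. So some unimodular $\xi$ has $|(A\xi)_j|\ge\mu/n$ for every $j$.

With $D=\operatorname{diag}(-\xi_j/(A\xi)_j)$ we get $\det(\mathrm{Id}+DA)=0$. Each principal minor of $A$ has the form $\det Z(X')/\det Z(X)$, so its modulus is at most $2$. Expanding in principal minors gives
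$$1\le2\big((1+n/\mu)^n-1\big),$$
which forces $\mu\le3n^2$. ∎

Define $\Phi(z)=\max_i(U_i+\log|f_i(z)|)$, and shift the $U_i$ so that $\max_T\Phi=0$. Note that $\Phi(x_i)=U_i$. Put
$$u_i=-2U_i,\qquad L=\max_iu_i,\qquad u=\min\{-2\Phi,L\}\ \text{ on }T .$$
Then $0\le u\le L$, $u(x_i)=u_i$, and
$$|f_i(x)|^2\le e^{u_i-u(x)}.\tag{2}$$
In particular $\kappa^2\le ne^L$. By (T2),
$$\Phi(z)\le-\tfrac12P_yu(\operatorname{Re}z)+2\pi dy\qquad\text{if }|\operatorname{Im}z|_\infty\le y.\tag{3}$$

Lemma B.2 gives $\Phi\le U_j+\log(3n^2)$ on $\mathbb D(x_j,\delta)$. Apply (T3) with radii $\delta,r,er$. For $1\le r\le m$ and $x\in T$ within $r$ of $x_j$, this yields
$$\Phi(x)-U_j\lesssim\ell\Big(1+\max_{\mathbb D(x_j,er)}\Phi-\Phi(x)\Big).\tag{4}$$
Taking $r=m$ and $x$ a maximizer of $\Phi$ gives the crude bound $L\lesssim m\ell$.

**Lemma B.3.** Suppose $L\ge W$. Let $\varepsilon(x)$ be the maximum of $(u_j-u(x))_+$ over the $x_j$ within distance $W$ of $x$. The mean of $\varepsilon$ over $T$, or over any cube in $T$ of side at least $L\ell$, is $O(\ell\sqrt{WL})$.

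*Proof.* Take $y=4\sqrt{WL}$. The function $P_yu$ is $O(L/y)$-Lipschitz, and (3) gives $u\ge P_yu-4\pi dy$. Where $\varepsilon(x)>0$ we have $u(x)=-2\Phi(x)$. So (3) and (4), with $r=W$, give everywhere
$$\varepsilon\lesssim\ell\,(u-P_yu+Cy).$$
The mean of $u-P_yu$ is zero over $T$. Over a cube of side $R$ it is $O(L\ell y/R)$. ∎

## C Toeplitz determinants

Let $\omega$ be the sum of $e^v dx$, with $v$ bounded, and finitely many positive atoms. For a finite $S\subset\mathbb Z^d$, let $T_S(\omega)$ be the Gram matrix of $(e_k)_{k\in S}$ in $L^2(\omega)$. Define
$$H(S)=\log\det T_S(\omega)-|S|\int v .$$

By (T4), $H$ is translation invariant and submodular, and
$$H(S)\le|S|\Big(\log\omega(T)-\int v\Big).\tag{5}$$
If $k\notin\operatorname{conv}S$, then Jensen's inequality and (T1) show that the squared $L^2(\omega)$-distance from $e_k$ to $\mathcal P(S)$ is at least $\exp\int v$. Thus removing an extreme point never increases $H$. Consequently
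$$0\le H(S\cap\mathcal C)\le H(S)\qquad\text{for every convex set }\mathcal C .\tag{6}$$

The *leverage measure* is $\nu_S=k_S\,\omega$, where
$$k_S(x)=\sup\{|f(x)|^2:f\in\mathcal P(S),\ \|f\|_{L^2(\omega)}\le1\}.$$
Its total mass is $|S|$, and each of its atoms has mass at most one.

**Lemma C.1 (Linear response).** Let $S$ be a ball and $q\in\mathbb Z^d\setminus\{0\}$. Put $S'=S\cup(S+q)$ and $D=|S'|-|S|$. Then
$$\Big|\int e_q\,d\nu_S-D\int e_qv\Big|\le2\big(H(S')-H(S)+D\log3\big).$$

*Proof.* Write $z=e_q$ and let $|\zeta|\le1/2$. Let $A$ be the compression of multiplication by $z$ to $\mathcal P(S)\subset L^2(\omega)$. It is a contraction, and $\operatorname{tr}A=\int z\,d\nu_S$. The compression of $|z-\zeta|^2$ is
$$1+|\zeta|^2-\bar\zeta A-\zeta A^*\succeq(1-\bar\zeta A)^*(1-\bar\zeta A).$$
Hence
$$\det T_S(|z-\zeta|^2\omega)\ge|\det(1-\bar\zeta A)|^2\det T_S(\omega).\tag{7}$$

The set $S$ is a union of $D$ chains $k,k+q,\dots$, lying in distinct cosets of $\mathbb Zq$. Let $S_0$ be the set of their first points. Every $f\in\mathcal P(S')$ is uniquely of the form $\sum_{k\in S_0}e_kp_k(z)$ with polynomials $p_k$. All the $p_k$ vanish at $\zeta$ exactly when $f\in(z-\zeta)\mathcal P(S)$.

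The functions $e_k$ ($k\in S_0$) and $(z-\zeta)e_k$ ($k\in S$) arise from the monomial basis by a unitriangular change. So
$$\det T_{S'}(\omega)=\det T_S(|z-\zeta|^2\omega)\,\det N,\tag{8}$$
where $N$ is the Gram matrix of the projections of the $e_k$, $k\in S_0$, onto the orthogonal complement of $(z-\zeta)\mathcal P(S)$. The polynomials $p_k$ of these projections form a $D\times D$ matrix $F(z)$ with $F(\zeta)=\mathrm{Id}$.

Let $B(z)$ be the Gram matrix of $(e_k)_{k\in S_0}$ on the fibre $\{e_q=z\}$, for normalized Haar measure weighted by $e^v$. Without the weight, these functions are orthonormal and unimodular on the fibre. By (T4), $\log\det B(z)$ is at least $D$ times the mean of $v$ on the fibre.

The Poisson kernel $\pi_\zeta$ of the unit disc is at most $3$, so
$$N\succeq\tfrac13\int F(z)^*B(z)F(z)\,\pi_\zeta(z)\,dx .$$
Since $\log\det$ is concave and $\log|\det F|$ is subharmonic,
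$$\log\det N\ge D\int v\,\pi_\zeta(z)\,dx-D\log3 .$$

Combining this with (7) and (8), the harmonic function
$$\zeta\mapsto2\log|\det(1-\bar\zeta A)|+D\int v\,(\pi_\zeta(z)-1)\,dx$$
is at most $b=H(S')-H(S)+D\log3$ on $|\zeta|\le1/2$. It vanishes at $0$, so its gradient there has norm at most $4b$. That norm equals $2|\operatorname{tr}A-D\int zv|$. ∎

Let $c_d$ be the volume of the unit ball in $\mathbb R^{d-1}$, with $c_1=1$.

**Lemma C.2.** Let $S$ be a ball of radius $m'=m(1+O(\eta_0))$. Suppose $|v|\le L$, $\log\omega(T)\lesssim L$ and $H(S)\lesssim hn$, where $h\ge\eta_0L\ge1$. For $0<|q|\le\sqrt{\eta_0}\,m/2$,
$$\Big|\int e_q\,d\nu_S-c_dm^{d-1}|q|\int e_qv\Big|\lesssim m^{d-1}|q|\,h/\sqrt{\eta_0}.$$

*Proof.* Tiling $\mathbb R^d/\mathbb Zq$ by unit cubes shows that $c_d\rho^{d-1}|q|(1+O(1/\rho))$ cosets of $\mathbb Zq$ lie within distance $\rho$ of $\mathbb Rq$.

Let $S_1$ be the part of $S$ within distance $m'\sqrt{1-\eta_0}$ of that line. Every coset in this cylinder meets $S$ in a chain of length at least $p=\lceil\sqrt{\eta_0}\,m/|q|\rceil$. Thus $D=c_dm^{d-1}|q|(1+O(\eta_0))$, and only $O(\eta_0D)$ chains lie outside $S_1$.

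Let $H_j$ be the value of $H$ after the last $j$ points of every chain of $S_1$ are removed. For $j=-1$, one point is added to each chain. Submodularity, applied to such a set and its translate by $q$, gives
$$H_{j-1}+H_{j+1}\le2H_j\qquad(0\le j<p).$$
By (6), it follows that $H_{-1}-H_0\le(H_0-H_p)/p\le H(S)/p$.

Submodularity and (5) now give $H(S')-H(S)\lesssim H(S)/p+\eta_0DL$. Apply Lemma C.1. ∎

**Lemma C.3.** If $S$ is a ball of radius at least $m/2$ and $|v|\le L$, then for every $w\in\mathbb R^d$,
$$\|v-v(\cdot+w)\|_2^2\lesssim(L+|w|)\big(H(S)/n+\ell\big).$$

*Proof.* By the triangle inequality we may take $w$ along a coordinate axis, say the first. Removing the atoms decreases $H$. By (6), we may replace $S$ by $\{0,\dots,p-1\}^d$, where $p=\lfloor m/(2\sqrt d)\rfloor$.

By the last inequality in (T4), $H$ of this box is at least $p^{d-1}$ times the mean of the univariate quantity $H(\{0,\dots,p-1\})$ over lines parallel to the first axis. It therefore suffices to treat $d=1$.

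Heine's formula states that
$$\det T_{\{0,\dots,p-1\}}(e^vdx)=\frac1{p!}\int\prod_{j<k}|e_1(t_j)-e_1(t_k)|^2\prod_je^{v(t_j)}\,dt .$$
Apply Jensen's inequality with the product density $\prod_j(1+\chi(t_j))$, where $|\chi|\le1$ and $\int\chi=0$. This gives
$$\frac Hp\ge\int v\chi-p\sum_{k\ne0}\frac{|\hat\chi(k)|^2}{2|k|}-\log(2p).$$
Choose $\chi=c\,(2v-v(\cdot+w)-v(\cdot-w))$ with $c=1/(4L+4\pi|w|)$. The first term equals $c\|v-v(\cdot+w)\|_2^2$. Since $|1-e^{i\theta}|^2\le2|\theta|$, the second is at most half of the first. ∎

## D Localization

The lower bound needs slightly more generality than the Lagrange basis. A *dual system with slack $t$* consists of:

- balls $S^-\subset S^+$ whose radii are within $t$ of $m$;
- functions $f_i\in\mathcal P(S^+)$ with $f_i(x_j)=\delta_{ij}$, such that $f=\sum_if(x_i)f_i$ for all $f\in\mathcal P(S^-)$;
- numbers $u_i\in[0,L]$ and a function $u:T\to[0,L]$ satisfying (2).

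Appendix B provides one with $t=0$ and $S^\pm=\Lambda$. In this section, $\eta\in\{\eta_0,\Gamma^{-2}\}$, $t\le\eta m$ and $L_0\le L\lesssim m\ell$.

An *$\eta$-window* $Q$ is either a half-open cube of side $R=m/2^j\ge L/\eta^2$ with $j\ge1$, or $T$ itself, with $R=m$. The smallest available side is at most $2L/\eta^2$. Let $Q_\gamma$ be the set of points of $Q$ at distance at least $\gamma R$ from $\partial Q$, with $T_\gamma=T$. *Periodic extension* always has period $R$ in each coordinate.

**Lemma D.1.** For $\eta\le\gamma\le1/4$, there are balls $S_\gamma^\pm$, with radii $m(1+O(\eta))$, that have the following properties. If $Q=T$ they equal $S^\pm$. Otherwise their radii are $m\pm(t+CLm/(\gamma R))$.

(i) For $f\in\mathcal P(S_\gamma^-)$ and $x\in Q_\gamma$,
$$|f(x)|^2e^{u(x)}\le n\sum_{x_i\in Q}|f(x_i)|^2e^{u_i}+e^{-L}\|f\|_2^2 .$$

(ii) For $x_i\in Q_\gamma$ there is $g_i\in\mathcal P(S_\gamma^+)$ with $g_i(x_j)=\delta_{ij}$ and $|g_i|^2\le e^{u_i-u}$. Outside $Q$ it satisfies $|g_i|^2\le e^{-3L}$.

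*Proof.* If $Q=T$, put $b=1$. Otherwise put
$$b(x)=\prod_{a=1}^d\Big(\frac1p\sum_{j=0}^{p-1}e^{2\pi ijx_a/m}\Big)^{\lceil2L\rceil},\qquad p=\lceil2m/(\gamma R)\rceil .$$
Then $b(0)=1$ and $|b|\le1$. At distance at least $\gamma R$ from $0$ we have $|b|\le e^{-2L}$. The frequencies of $b$ have norm $O(Lm/(\gamma R))$.

For (i), expand $f\,b(\cdot-x)\in\mathcal P(S^-)$ in the $f_i$, evaluate at $x$, and use (2) and Cauchy–Schwarz. For (ii), take $g_i=f_i\,b(\cdot-x_i)$. ∎

For $0\le c\le L$, let $\omega_c$ be the periodic extension of the following measure on $Q$:
$$\exp\big((u-c)_+1_{Q_\eta}\big)dx+\sum_{x_i\in Q}n^2e^{u_i-c}\delta_{x_i}.\tag{9}$$

**Proposition D.2.** Let $Q$ be an $\eta_0$-window. Let $r=R/\ell^4$, or, if $Q=T$, let $m/\ell^4\le r\le m$. Let $e^v$ be the density of the continuous part of $\omega_0$. Suppose that $H(S_{\eta_0}^-)\lesssim hn$ for $\omega_0$, where $h\ge\max\{\eta_0L,t\}$. Then on $Q_{1/4}$,
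$$\big|G_r\mu_X-n-c_dm^d\,G_r|\nabla|v\big|\lesssim\frac nr\,\ell^{8d+4}h .$$

*Proof.* Let $\nu_\pm$ be the leverage measures of $S_{1/8}^\pm$.

By Lemma D.1(ii), $\|g_i\|^2_{L^2(\omega_0)}\le(n^2+2)e^{u_i}$. Hence $\nu_+\ge(1-2n^{-2})\mu_X$ on $Q_{1/8}$. By Lemma D.1(i), $\nu_-\le\mu_X+(2/n)\,dx$ on $Q_{1/8}$. The Gaussian tails outside $Q_{1/8}$ are negligible, so on $Q_{1/4}$,
$$G_r\nu_--O(1)\le G_r\mu_X\le G_r\nu_++O(1).\tag{10}$$

Each of $S_{1/8}^\pm$ arises from $S_{\eta_0}^-$ by adding $O(\eta_0n)$ points. By submodularity and (5), $H(S_{1/8}^\pm)\lesssim hn$. So Lemma C.2 applies to both balls.

Both $\nu_\pm$ and $v$ are periodic, so only frequencies $q\in(m/R)\mathbb Z^d$ occur. Summing the errors of Lemma C.2 against $e^{-r^2|q|^2/m^2}$ gives at most a constant times
$$\frac nr\Big(\frac Rr\Big)^d\frac h{\sqrt{\eta_0}}\le\frac nr\,\ell^{8d+4}h .$$
Frequencies with $|q|>\sqrt{\eta_0}\,m/2$ contribute $O(1)$, because $r\gtrsim L/\ell^5$ and hence $r^2\eta_0\ge\ell^2$. At $q=0$,
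$$\big||S_{1/8}^\pm|-n\big|\lesssim\frac nr\,(1+t+L/\ell^4)\lesssim\frac nr\,\ell^{8d+4}h .$$
Thus both sides of (10) equal $n+c_dm^dG_r|\nabla|v$ up to the stated error. ∎

## E Upper bound

Let $X$ be generic, and use the dual system of Appendix B. Suppose, for a contradiction, that
$$L\ge WL_0 .$$
The error in Lemma B.3 is then $O(E_0)$, where $E_0=L\Gamma^{-5d-2}\ge\ell$.

### E.1 Determinant bounds

**Lemma E.1.** Let $Q$ be an $\eta$-window and $0\le c\le L$. Let $Q^\partial$ be the $2\eta R$-neighbourhood of $\partial Q$, which is empty if $Q=T$. Consider either of two cases:

(+) $\psi=(u-c)_+$, $S=S_\eta^-$ and $\omega=\omega_c$;

(−) $\psi=(c-u)_+$, $S=S_\eta^+$ and $\omega$ is the periodic extension of $e^{-\psi}dx$ from $Q$.

In both cases,
$$\frac{H(S)}n\lesssim E_0+\frac\eta{|Q|}\int_Q\psi+\frac1{|Q|}\int_{Q^\partial}\psi .$$

*Proof.* We use that $|S|=n(1+O(\eta))$, that $W\le\eta R$, and that $Q$ contains $O(n|Q|)$ sample points. Lemma D.1 applies in every translate of $Q$, with translated points.

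*Case (+).* By Lemma D.1(i), for $f\in\mathcal P(S)$,
$$\int|f|^2d\omega\le2\|f\|_2^2+2n^2\sum_xe^{u_x-c}|f(x)|^2 .$$
Here $x$ runs over the periodic copies of the sample points in $Q$, and $u_x$ is the corresponding $u_i$. By (T4),
$$\log\det T_S(\omega)\le O(n\ell)+\frac1{|Q|}\sum_{x_i\in Q}\psi(x_i).$$
The coupling bounds the last sum by $n\int(\psi+\varepsilon)$ over the $W$-neighbourhood of $Q$. Apply Lemma B.3 and subtract $|S|\int v=|S||Q|^{-1}\int_{Q_\eta}\psi$.

*Case (−).* Take all periodic translates of those $g_i$ with $x_i\in Q_\eta$ and $u_i<c$. There are $O(n)$ of them. Their matrix of values at the corresponding points is $\mathrm{Id}+O(e^{-L})$ entrywise. Since $\|f\|_\infty^2\le|S|\,\|f\|_2^2$, their Gram matrix in $L^2(dx)$ has smallest eigenvalue $\gtrsim n^{-2}$. Also $\|g_i\|_{L^2(\omega)}^2\le2e^{-\psi(x_i)}$.

Since $T_S(\omega)\preceq\mathrm{Id}$, its determinant is at most that of its compression to the span of these functions. Hadamard's inequality gives
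$$\log\det T_S(\omega)\le O(n\ell)-\frac1{|Q|}\sum_{x_i\in Q_\eta}\psi(x_i).$$
By the coupling, the sum is at least $n\int_{Q_{2\eta}}(\psi-\varepsilon)$. Apply Lemma B.3 and add $|S||Q|^{-1}\int_Q\psi$. ∎

### E.2 Large scales

Put $\bar u=\int u$ and $r_*=L/\eta_0^2$.

**Lemma E.2.** $\|G_{r_*}u-\bar u\|_\infty\lesssim L/\ell^3$.

*Proof.* Lemma E.1(+) with $c=0$ allows $h=\eta_0L$ in Proposition D.2. The coupling gives $|G_r\mu_X-n|\lesssim nW/r$. Therefore
$$\big|G_r|\nabla|v\big|\lesssim\frac L{r\ell^4}\quad\text{on }Q_{1/4}.\tag{11}$$
By (T5), the same function is $O(L/r)$ everywhere.

The function $(G_{2r}-G_{4r})v$ is obtained from $G_r|\nabla|v$ by the multiplier
$$r^2\int_3^{15}|\xi|e^{-\theta r^2|\xi|^2}d\theta,\qquad\xi=k/m .$$
By (T5), its kernel has total variation $O(r)$, of which $O(r^2/R)$ lies beyond distance $R/4$. So $|(G_{2r}-G_{4r})v|\lesssim L/\ell^4$ at the centre of $Q$. Replacing $v$ by $u$ there costs only a Gaussian tail. Since the centre is arbitrary,
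$$\|(G_{2r}-G_{4r})u\|_\infty\lesssim L/\ell^4 .$$

This holds for all $r=2^jm/\ell^4\le m$, $j\in\mathbb Z$, down to some $r\le2r_*/\ell^4$. There are $O(\ell)$ such scales. At the largest one, $Q=T$ and $r>m/2$. There (11), applied to Fourier coefficients, gives $\|G_{2r}u-\bar u\|_\infty\lesssim L/\ell^4$.

Sum over the scales. Further Gaussian smoothing, up to scale $r_*$, does not increase the sup-norm. ∎

### E.3 Small scales

Put $\Delta=L/\ell^2$ and $\eta=\Gamma^{-2}$. Let $R\le2L\Gamma^4$ be the smallest side of an $\eta$-window. Fix a sign, and for $\theta\ge\Delta$ define
$$\psi_\theta=(\pm(u-\bar u)-\theta)_+,\qquad \mathfrak m(\theta)=\sup_Q\frac1{|Q|}\int_Q\psi_\theta ,$$
where $Q$ ranges over the windows of side $R$. Either $\psi_\theta=0$, or it is one of the functions in Lemma E.1. In the latter case, let $S$ and $v$ be the corresponding ball and log-density.

Let $w$ be the Gaussian vector whose law gives $G_{r_*}$. By Lemma E.2 and Markov's inequality, for every $x$,
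$$\mathbb P\big(\psi_\theta(x+w)=0\big)\gtrsim\Delta/L=\ell^{-2}.$$
If $x\in Q_{1/4}$, then $x+w\in Q$ except with negligible probability. Averaging Lemma C.3 over $w$ therefore gives
$$\frac1{\ell^2|Q|}\int_{Q_{1/4}}\psi_\theta^2\lesssim\mathbb E\|v-v(\cdot+w)\|_2^2\lesssim r_*\Big(\frac{H(S)}n+\ell\Big).$$

Now use $\psi_\theta^2\ge\Delta\psi_{\theta+\Delta}$, Lemma E.1, and $\ell^2r_*/\Delta=\Gamma$. Average the result over all centres of $Q$ in a fixed window of side $R$. The boundary term averages to $O(\eta\,\mathfrak m(\theta))$, because $|Q^\partial|\lesssim\eta|Q|$. We obtain
$$\mathfrak m(\theta+\Delta)\lesssim\Gamma E_0+\mathfrak m(\theta)/\Gamma .$$

Start from $\mathfrak m(\Delta)\le L$ and iterate $5d+1$ times. For $\theta_*=(5d+2)\Delta$, this gives $\mathfrak m(\theta_*)\lesssim L\Gamma^{-5d-1}$. Since $1\le R/\Delta\le\Gamma^5$, it follows that, for either sign,
$$\text{the mean of }\psi_{\theta_*}\text{ over every cube of side }\Delta\text{ is at most }\Delta.\tag{12}$$

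Let $x^*$ maximize $\Phi$ on $T$. By (3), $P_\Delta u(x^*)\lesssim\Delta$. As $u\ge0$, its mean over the cube of side $\Delta$ centred at $x^*$ is $O(\Delta)$. The minus case of (12) then gives $\bar u\lesssim\Delta$.

By the plus case, every $x_j$ has a point $x$ within distance $\Delta$ at which $u(x)\lesssim\Delta$. There $u(x)<L$, so $\Phi(x)=-u(x)/2$. Apply (3) and (4) with $r=\Delta$ to get
$$u_j\lesssim\ell\Delta=L/\ell\qquad\text{for every }j.$$
This contradicts $L=\max_ju_j$. Hence $L<WL_0$. Since $\kappa^2\le ne^L$, the upper bound in Theorem 1 follows. ∎

## F Matching lower bound

**Proposition F.1.** Suppose that $f_1,\dots,f_n$ have the first two properties of a dual system with slack $t$, and that $\|f_i\|_\infty^2\le e^L$, where $L\ge\max\{L_0,t\}$. Then $W\lesssim L\ell/\eta_0^2$.

*Proof.* Put $r_*=L/\eta_0^2$. Since $W\le1+m$, we may assume $r_*\le m$.

Take $u=0$ and $u_i=L$. By (5), Proposition D.2 applies with $v=0$ and $h=L$. Together with the semigroup property of $G_r$, it shows that $\varrho_r=G_r\mu_X/n$ satisfies
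$$\|\varrho_r-1\|_\infty\le\frac{r_*}{4r}\qquad(r_*/2\le r\le m).$$
Consequently, for all $r\ge r_*$,
$$\varrho_r\ge\tfrac12,\qquad\|\nabla\varrho_r\|_\infty\lesssim\frac{r_*}{r^2}\,e^{-r^2/(4m^2)} .$$

The heat equation for $\varrho_r$ is a continuity equation with velocity $-r\nabla\varrho_r/(2\pi^2\varrho_r)$. Its flow over $r\in[r_*,\infty)$ transports $\varrho_{r_*}dx$ to $dx$ and moves each point by $O(r_*\ell)$.

Let $I$ be a non-empty set of sample points. Its $r_*\ell$-neighbourhood has $\varrho_{r_*}$-mass at least $|I|/n-n^{-2}$. By the flow, its $Cr_*\ell$-neighbourhood has at least this volume. Increasing the radius by one either covers $T$ or adds a unit cube, of volume $m^{-d}\ge n^{-2}$. Thus Hall's marriage condition holds at distance $O(r_*\ell)$, and the required coupling exists. ∎

*Lower bound in Theorem 1.* The Lagrange functions have slack $0$ and satisfy $\|f_i\|_\infty^2\le n\kappa^2$. Apply Proposition F.1 with $L=L_0+2\log(n\kappa)$, and use $\log(n\kappa)\ge\ell/2$. ∎

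*Proof of Theorem 2(c).* Here multiplicative constants may also depend on $\varphi$. Under (SE), $r_n\le n^{O(1)}$, so the upper bound follows from part (a).

For the lower bound, write $\mathcal Iy=\hat f_y$ and put
$$t=1+C_1\log(n\kappa)/m^{\beta-1},$$
with $C_1$ large. The crude bound $\log(n\kappa)\lesssim m\ell$ gives $t\le m/2$. Let $\Pi_\pm$ be the Fourier projections onto $S^\pm=\{|k|\le m\pm t\}$, and define
$$T_1=\mathcal I+(1-\mathcal IE)\Pi_-J,\qquad T_2=\Pi_+T_1+JE(1-\Pi_+)T_1 .$$
Then $T_2$ maps into $\mathcal P(S^+)$ and $ET_2=\mathrm{Id}$. Also $T_2Ef=f$ for $f\in\mathcal P(S^-)$.

Proposition A.1 gives
$$\|(T_1-\mathcal I)y\|_2\le8n\kappa^3\tau|y|/\varphi(m-t).$$
Since $\|T_1y\|_{\mathcal H}\le2\kappa|y|/\sqrt{\varphi(m)}$, we also have
$$\|(1-\Pi_+)T_1y\|_\infty^2\le\frac{4\kappa^2|y|^2}{\varphi(m)}\sum_{|k|>m+t}\varphi(|k|).$$
By (SE), $\|T_2-\mathcal I\|\le(n\kappa)^{O(1)}e^{-ctm^{\beta-1}}\le1$.

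The images $f_i$ of the coordinate vectors under $T_2$ therefore satisfy $\|f_i\|_\infty^2\lesssim n(1+\mathcal V/\sigma^2)$. Proposition F.1 yields
$$W\le\ell^C\big(t+\log(n+\mathcal V/\sigma^2)\big).$$
By Theorem 1, $t\le1+W\ell^C/m^{\beta-1}$. Since $\beta>1$, the term containing $W$ can be absorbed into the left side. ∎

## G Technical lemmata

**(T1) Mahler's inequalities.** For a nonzero trigonometric polynomial $f$, the quantity $\exp\int\log|f|$ is at least the modulus of the coefficient at any vertex of the convex hull of its spectrum. If the spectrum lies in $[-m,m]^d$, then $\log\|f\|_\infty\le\int\log|f|+O(m)$.

**(T2) Poisson inequality.** Suppose $f$ has $N$ variables of period $m$ and spectrum in $[-m,m]^N$. If $|\operatorname{Im}z|_\infty\le y$, then
$$\log|f(z)|\le P_y\log|f|(\operatorname{Re}z)+2\pi Ny .$$
For $N=1$, this is Poisson majorization together with the monotonicity of $P_y\log|f|+2\pi y$ in $y$. To see the monotonicity, reflect the zeros of the associated algebraic polynomial out of the unit disc. Then use $|\rho\zeta-a|\ge\sqrt\rho\,|\zeta-a|$, valid for $\rho\le1=|\zeta|\le|a|$. For general $N$, apply this one variable at a time.

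**(T3) Three circles.** For entire $f$, the function $\log\max_{\mathbb D(x,r)}|f|$ is convex in $\log r$.

**(T4) Determinant inequalities.**

- The logarithm of the principal minors of a positive definite matrix is submodular (Hadamard–Fischer).
- For positive semidefinite $A_i$ of rank one, $\det(\mathrm{Id}+\sum_iA_i)\le\prod_i(1+\operatorname{tr}A_i)$.
- If $V$ is an isometry from a finite-dimensional space and $B$ is positive, bounded and invertible, then $\log\det(V^*BV)\ge\operatorname{tr}V^*(\log B)V$. This is Jensen's inequality in an eigenbasis of $V^*BV$.

**(T5) Half-Laplacian of a Gaussian.** The function on $\mathbb R^d$ with Fourier transform $|\xi|e^{-r^2|\xi|^2}$ is $O((r+|x|)^{-d-1})$.

## References

[1] T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796.

[2] G. Tucci, P. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.

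[3] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.

[4] P. Shor, J. Yukich. Minimax grid matching and empirical measures. *Ann. Probab.*, 1991.

[5] D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.

[6] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.

[7] J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.

[8] N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.

[9] T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. arXiv:2402.01297.

[10] A. Nordio, C.-F. Chiasserini, E. Viterbo. Bandlimited field reconstruction for wireless sensor networks. arXiv:0707.1954.

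[11] R. Shah, J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135.

[12] H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 1967.

[13] R. Berman, S. Boucksom, D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Math.*, 2011.

[14] N. Lev, J. Ortega-Cerdà. Equidistribution estimates for Fekete points on complex manifolds. *J. Eur. Math. Soc.*, 2016.

[15] S. Rump. Perron–Frobenius theory for complex matrices. *Linear Algebra Appl.*, 2003.

[16] N. Wiener, P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Math.*, 1957.

[17] A. Hirschowitz. La méthode d'Horace pour l'interpolation à plusieurs variables. *Manuscripta Math.*, 1985.

[18] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 2019.
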